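# Estimating the Heat Loss of a Convex Body through Random Walks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper deals with the following question. A convex body $S\subset\mathbb R^n$ at temperature 1 is placed in surroundings at temperature 0, and cools according to Newton's law:

$$u_t=\Delta u\ \text{ in } S,\qquad \partial_\nu u+\beta u=0\ \text{ on }\partial S,\qquad u(0,\cdot)=1 .$$

Here $\nu$ is the outer normal, $0<\beta\le\infty$, and $\beta=\infty$ means that $u=0$ on $\partial S$. Let $V$ and $A$ be the volume and surface area of $S$. How well can we estimate, in polynomial time, the *heat retained* $Q(t)=\int_S u(t,x)\,dx$, the *heat lost* $H(t)=V-Q(t)$, and the *cooling rate* $\lambda_\beta=-\lim_{t\to\infty}t^{-1}\log Q(t)$?

In [Romeijn & Smith, 1989] hit-and-run and shake-and-bake algorithms were extended to general densities. Heat loss over time is the reason given there for estimating surface areas, and global optimization is treated as a separate application. Randomized polynomial algorithms were later found for $V$ [Dyer et al., 1991] and for $A$ ([Dyer et al., 1998], [Belkin et al., 2013]). These give the two ends of the heat loss curve, since $H(\infty)=V$ and, for finite $\beta$, $H(t)\sim\beta At$ as $t\downarrow0$.

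In [Leimkuhler et al., 2023] random walks for the above boundary condition are analyzed on smooth domains, with constants depending on the domain. In [Bubeck et al., 2018] reflected Brownian motion in a convex body is simulated at a cost polynomial in the aspect ratio. The rate $\lambda_\beta$ is the first Robin eigenvalue, which is bounded in terms of the inradius in [Kovařík, 2014]. For $\beta=\infty$ and polytopes, [Lee, 2025] gives a quantum algorithm for it, with a cost polynomial in the outer radius.

We will prove the following results for convex bodies given by a membership oracle. In the algorithms, the aspect ratio, $\beta$ and $t$ affect the running time only through their logarithms.

1. The heat lost can be estimated to relative error $\varepsilon$ in randomized polynomial time, for every $\beta$ and $t$ (Theorem 2.7).
2. The same holds for the cooling rate when $\beta=\infty$. For every $\beta$ and $n\ge5$, the cooling rate can be estimated within a factor $n+5$ (Theorems 3.1 and 3.2).
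3. For finite $\beta$ this factor is optimal up to lower order terms. For $2\le k\le(n-3)/2$, a factor $n-2k-2$ requires $2^{k-1}$ oracle calls. For explicit polytopes and fixed $0<\delta<1$, a factor $n-n^\delta$ is NP-hard, and so is estimating the heat retained within an exponential factor (Theorem 3.5).

The lower bounds come from embedding a global optimization problem in the cooling of a convex body. They concern growing dimension, and use bodies whose aspect ratio is a large polynomial in $n$. The degrees of our polynomial running times have not been optimized.

Section 2 introduces a Random Walk that dies near the boundary, and uses it to estimate $H(t)$. Section 3 treats the cooling rate.

## 2 A Random Walk for the heat loss

### 2.1 Preliminaries

Let $n\ge2$. We are given a membership oracle for $S$, and concentric balls of radii $r_0$ and $R_0$, contained in and containing $S$. Real arithmetic has unit cost. *Polynomial* means polynomial in $n$, $1/\varepsilon$, $\log(R_0/r_0)$ and, where they occur and are finite, $|\log(\beta r_0)|$ and $|\log(t/r_0^2)|$. Algorithms must succeed with probability $3/4$. To estimate $\lambda$ *within a factor* $\rho$ is to return $\hat\lambda$ with $\hat\lambda\le\lambda\le\rho\hat\lambda$.

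Norms and inner products of functions are those of $L^2(S)$. Let $L$ be the self-adjoint operator of the form

$$\mathcal E(u)=\|\nabla u\|^2+\beta\int_{\partial S}u^2$$

on $H^1(S)$. For $\beta=\infty$ the form is $\|\nabla u\|^2$ on $H_0^1(S)$. Then $Q(t)=\langle1,e^{-tL}1\rangle$, and $\lambda_\beta=\min\mathcal E(u)/\|u\|^2$. Replacing $(S,\beta,t)$ by $(cS,\beta/c,c^2t)$ multiplies $H$ and $Q$ by $c^n$, and the cooling rate by $c^{-2}$.

Let $r$ be the inradius of $S$, and put $\mu=(2/\pi)\sqrt{\lambda_\infty}$. We use the following known results.

**(R1)** An ellipsoid in $S$ whose concentric dilate by $2n^2$ contains $S$ can be found in polynomial time [Grötschel et al., 1988, Chapter 4]. Its shortest semi-axis $\varrho$ satisfies $\varrho\le r\le2n^2\varrho$.

**(R2)** Let $f$ be a convex function, with an evaluation oracle and oscillation at most $M$, on a body given as above. In time that is polynomial also in $\log(2+M)$, one can sample from the density proportional to $e^{-f}$ with total variation error $\varepsilon$. In the same time one can estimate $\int e^{-f}$ to relative error $\varepsilon$ with probability $0.99$. (See [Lovász & Vempala, 2006]. The near-minimizer needed there is supplied by the ellipsoid method.)

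**(R3)** A normal distribution with covariance $\tau I$, conditioned on a convex body, satisfies $\operatorname{Var}u\le\tau\,\mathbb E|\nabla u|^2$ [Brascamp & Lieb, 1976]. The uniform distribution on a convex body of diameter $D$ satisfies the same inequality with $D^2/\pi^2$ in place of $\tau$ (the Payne–Weinberger inequality, see [Bebendorf, 2003]).

**(R4)** We have $1/r\le A/V\le n/r$ and $\mu\ge1/r$. Moreover, $\mu$ is at most the Cheeger constant of $S$, so that

$$\mu\int_S w\le\int_S|\nabla w|+\int_{\partial S}w\qquad\text{for all } 0\le w\in W^{1,1}(S).$$

See [Brasco, 2020] and the references there. The last inequality also holds on an interval of length $\ell$, with $\mu=2/\ell$.

**(R5)** The operators $e^{-tL}$ preserve positivity, and $H(t)$ is nondecreasing in $\beta$ [Arendt & Warma, 2003].

The first lemma is a standard argument of Cheeger type.

**Lemma 2.1** *For every real $\gamma$ with $0\le\gamma\le\beta$,*

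$$\gamma(\mu-\gamma)\le\lambda_\beta\le\min\{n\beta\mu,\ \pi^2\mu^2/4\}.$$

**Proof**
By (R4) with $w=u^2$,

$$\gamma\mu\|u\|^2\le2\gamma\|u\|\|\nabla u\|+\gamma\int_{\partial S}u^2\le\mathcal E(u)+\gamma^2\|u\|^2 .$$

For the upper bound, $\lambda_\beta\le\lambda_\infty$, and the test function 1 gives $\lambda_\beta\le\beta A/V\le n\beta\mu$. ∎

Let $\omega$ be the spectral measure of $L$ at the function 1. Then $H(t)=\int(1-e^{-t\lambda})\,d\omega(\lambda)$, so $H$ is increasing and concave. For $s>0$ the spectral theorem gives

$$F(s):=s^2\int_0^\infty e^{-st}H(t)\,dt=\int\frac{s\lambda}{s+\lambda}\,d\omega(\lambda)=\min_u\big\{\mathcal E(u)+s\|u-1\|^2\big\}.\tag{1}$$

Truncation shows that the minimizer takes values in $[0,1]$. Since $\lambda/(1+\lambda)\le1-e^{-\lambda}$, we have $F(1)\le H(1)$. For finite $\beta$ we also have $F(s)\le\int\lambda\,d\omega=\mathcal E(1)=\beta A$.

### 2.2 The walk

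A *random chord* is obtained as in one step of running shake-and-bake [Boender et al., 1991]. Its starting point $p$ is uniform on $\partial S$. Its unit direction $d$ points into $S$, with density proportional to the cosine of the angle with the inner normal. Its length is denoted by $\ell$.

Let $U$ be uniform on the unit sphere, and put $c_n=\mathbb E\max\{U_1,0\}\ge1/(3\sqrt n)$.

**Lemma 2.2** *For measurable $g\ge0$ and $a>0$,*

$$c_nA\ \mathbb E\int_0^\ell g(p+\sigma d,d)\,d\sigma=\mathbb E\int_S g(x,U)\,dx,\qquad \Pr\{\ell<a\}\le\frac{na}{r}.\tag{2}$$

**Proof**
For a fixed direction, the Jacobian of $(p,\sigma)\mapsto p+\sigma d$ is the cosine above. Averaging over directions gives the identity.

Given $d$, the projection of $p$ along $d$ is uniform on the projection of $S$. On this set $\ell$ is concave, with maximum at least $2r$. So for $a\le2r$ the set $\{\ell\ge a\}$ contains a copy of the projection scaled by $1-a/2r$. This gives the inequality. ∎

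Let $\beta<\infty$ and $0<\eta\le1/2$, and set

$$a_0=\frac{\eta\varrho}{n},\qquad a=\min\Big\{a_0,\frac{\eta^2c_n}{\beta}\Big\},\qquad q=\frac{\beta}{c_na},\qquad\tau=\frac{\eta^2}{q}.$$

The walk runs in continuous time.

*Step 0:* Take a starting point $x\in S$.

*Step 1:* Wait an exponential time with rate $q+1/\tau$. Go to *Step 2* with probability $q/(q+1/\tau)$, and to *Step 3* otherwise.

*Step 2:* Draw $U$. If $x-aU\notin S$, the walk dies. Otherwise go to *Step 1*.

*Step 3:* Put $y=x+\sqrt\tau Z$, with $Z$ standard normal. Replace $x$ by a point drawn from the density proportional to $\exp(-|\cdot-y|^2/2\tau)$ on $S$. Go to *Step 1*.

Step 3 is the proximal sampler of [Lee et al., 2021] and [Kook et al., 2024]. It remains usable when $S$ is much thinner than $\sqrt\tau$, which is why the aspect ratio will cost so little.

Denote the transition operator of Step 3 by $P$. It is self-adjoint, and

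$$Pu(x)=\mathbb E\,w(x+\sqrt\tau Z),$$

where $w(y)$ is the mean of $u$ under the density in Step 3. Step 2 kills the walk at rate $\kappa(x)=q\Pr\{x-aU\notin S\}$. By (2),

$$\int_S\kappa g=\beta A\ \mathbb E\Big[\frac1a\int_0^{\min(a,\ell)}g(p+\sigma d)\,d\sigma\Big].\tag{3}$$

In particular $\int\kappa\le\beta A$.

Put $\tilde L=(I-P)/\tau+\kappa$. The walk started at $x$ survives until time $t$ with probability $e^{-t\tilde L}1(x)$. Since $\tilde L1=\kappa$, its heat loss is

$$\tilde H(t):=V-\langle1,e^{-t\tilde L}1\rangle=\int_0^t\langle\kappa,e^{-\sigma\tilde L}1\rangle\,d\sigma.\tag{4}$$

### 2.3 Approximation error

**Lemma 2.3** *If $u\in H^1(S)$, $0\le u\le1$ and $\|\nabla u\|^2\le\beta A$, then*

$$\Big|\int_S\kappa u^2-\beta\int_{\partial S}u^2\Big|\le3\eta\beta A .$$

**Proof**
We compare (3), for $g=u^2$, with $\beta\int_{\partial S}u^2=\beta A\,\mathbb E\,u(p)^2$. Chords shorter than $a$ contribute at most $\eta\beta A$ to the difference. On almost every other chord, for $\sigma\le a$,

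$$|u(p+\sigma d)^2-u(p)^2|\le2\Big(a\int_0^\ell|\nabla u(p+\sigma'd)|^2d\sigma'\Big)^{1/2}.$$

By (2) and Jensen's inequality, the right-hand side has mean at most $2(a\beta/c_n)^{1/2}\le2\eta$. ∎

**Theorem 2.4** *For every convex body and every finite $\beta$,*

$$|H(1)-\tilde H(1)|\le5\eta^{1/3}\beta A .$$

**Proof**
Define $\tilde F$ from $\tilde L$ as in (1). The form of $\tilde L$ is $\mathcal D(u)+\int\kappa u^2$, where

$$\mathcal D(u)=\frac1\tau\langle u,(I-P)u\rangle=\frac1\tau\int_S\mathbb E\big(w(x+\sqrt\tau Z)-u(x)\big)^2dx .$$

Again the minimizers take values in $[0,1]$, and $\tilde F(s)\le\int\kappa\le\beta A$. We first show that

$$|F(s)-\tilde F(s)|\le5\eta\beta A\qquad\text{for all } s>0.\tag{5}$$

For $X$ uniform on $S$ and $Y=X+\sqrt\tau Z$ we have $\mathcal D(u)=(V/\tau)\,\mathbb E\operatorname{Var}(u(X)\mid Y)$. Hence $\mathcal D(u)\le\|\nabla u\|^2$ by (R3). Using the minimizer of $F(s)$ as a test function, Lemma 2.3 gives $\tilde F(s)\le F(s)+3\eta\beta A$.

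Conversely, let $u$ be the minimizer of $\tilde F(s)$, so that $\mathcal D(u)\le\beta A$. Put $v=Pu$. Then $0\le v\le1$ and $\|v-1\|\le\|u-1\|$. Differentiating the normal density gives

$$\nabla v(x)=\tau^{-1/2}\,\mathbb E\big[Z\,\big(w(x+\sqrt\tau Z)-u(x)\big)\big].$$

Taking the inner product with a unit vector and using Cauchy–Schwarz, we find $\|\nabla v\|^2\le\mathcal D(u)$. Jensen's inequality gives $\|v-u\|^2\le\tau\mathcal D(u)$. Since $\kappa\le q$, it follows that

$$\int\kappa|v^2-u^2|\le2\Big(\int\kappa\Big)^{1/2}\big(q\tau\beta A\big)^{1/2}\le2\eta\beta A .$$

Lemma 2.3, applied to $v$, now gives $F(s)\le\tilde F(s)+5\eta\beta A$. This proves (5).

By the spectral formula in (1), $G=(F-\tilde F)/(\beta A)$ is analytic outside $(-\infty,0]$. For $|\arg s|\le3\pi/4$ and $\lambda\ge0$ we have $|s/(s+\lambda)|\le\sqrt2$, so $|G|\le2\sqrt2$ there. Hadamard's three-lines theorem, in the variable $\log s$, gives

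$$|G(s)|\le(5\eta)^{1/3}(2\sqrt2)^{2/3}=2(5\eta)^{1/3}\qquad\text{for }|\arg s|\le\pi/2 .$$

Finally, Laplace inversion on the line $\operatorname{Re}s=1$ yields

$$\frac{|H(1)-\tilde H(1)|}{\beta A}\le\frac e{2\pi}\int_{-\infty}^\infty\frac{2(5\eta)^{1/3}}{1+y^2}\,dy=e(5\eta)^{1/3}\le5\eta^{1/3}.\qquad∎$$

### 2.4 The algorithm

The next lemma converts this error into a relative error. The one after it disposes of large $\beta$.

**Lemma 2.5** *For finite $\beta$ we have $\beta A\le\Gamma H(1)$, where $\Gamma=6+6\beta(1+2n/\varrho)/c_n$.*

**Proof**
Let $u$ be the minimizer of $F(1)$, and let $b=\min\{1,r/2n\}$. With probability at least $1/2$ a random chord has $\ell\ge b$. On such a chord write

$$1=u(p)+\big(u(p+\sigma d)-u(p)\big)+\big(1-u(p+\sigma d)\big).$$

Squaring and averaging over $0\le\sigma\le b$ gives

$$\frac13\le u(p)^2+\frac1b\int_0^\ell\big(|\nabla u|^2+(1-u)^2\big)(p+\sigma d)\,d\sigma .$$

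Taking expectations and using (2), we obtain

$$\frac16\le\Big(\frac1{\beta A}+\frac1{bc_nA}\Big)F(1).$$

Now use $F(1)\le H(1)$ and $1/b\le1+2n/\varrho$. ∎

**Lemma 2.6** *Write $H_\beta$ for the heat loss with coefficient $\beta$. If $B\ge1$ is finite and $B\le\beta\le\infty$, then*

$$H_B(1)\le H_\beta(1)\le(1+25B^{-1/2})\,H_B(1).$$

**Proof**
By (R5) it suffices to bound $H_\infty(1)$. Let $u$ be the minimizer of $F_B(1)$. It is a weak solution of $-\Delta u+u=1$ with $\partial_\nu u+Bu=0$.

Let $\xi(x)$ be the distance to a supporting hyperplane of $S$, and put $g=1-\frac B{B+1}e^{-\xi}$. Then $-\Delta g+g=1$, and on $\partial S$ we have $\partial_\nu g+Bg\ge Bg-|\nabla g|\ge0$. Testing the equation for $u-g$ with $(u-g)_+$ shows that $u\le g$. As the hyperplane was arbitrary,

$$u(x)\le\frac1{B+1}+\operatorname{dist}(x,\partial S).$$

Hence $v=(1+1/B)\big(u-\frac1{B+1}\big)_+$ lies in $H_0^1(S)$. It satisfies $|\nabla v|\le(1+1/B)|\nabla u|$ and $|1-v|\le(1+1/B)|1-u|$. So $F_\infty(1)\le(1+1/B)^2F_B(1)$, and therefore

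$$\int_0^\infty e^{-t}\big(H_\infty(t)-H_B(t)\big)\,dt\le\frac3B\,H_B(1).$$

The integrand is nonnegative. Put $\delta=B^{-1/2}$. On $[1,1+\delta]$, monotonicity and concavity give $H_\infty(t)-H_B(t)\ge H_\infty(1)-(1+\delta)H_B(1)$. Hence $H_\infty(1)\le(1+\delta+3e^2\delta)H_B(1)$. ∎

**Theorem 2.7** *For every convex body given as in section 2.1, every $0<\beta\le\infty$ and every $t>0$, the heat lost $H(t)$ can be estimated to relative error $\varepsilon$ in randomized polynomial time.*

**Proof**
It suffices to obtain relative error $O(\varepsilon)$ for small $\varepsilon$. Scale so that $t=1$. By Lemma 2.6 we may assume that $\beta\le B:=\varepsilon^{-2}$. Compute $\varrho$ by (R1), and estimate $V$ by (R2).

Suppose first that $\beta/\varrho>4n^2B/\varepsilon$. Then $\beta/r>2B/\varepsilon$ and $1/r>2/\varepsilon$. Lemma 2.1 with $\gamma=\min\{\beta,1/2r\}$ gives $\lambda_\beta\ge1/\varepsilon$. So $Q(1)\le e^{-\lambda_\beta}V\le\varepsilon V$, and we return the estimate of $V$.

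Otherwise $\Gamma$ is bounded by a polynomial in $n$ and $1/\varepsilon$. Take $\eta=(\varepsilon/\Gamma)^3$. Then the rates

$$q=\max\Big\{\frac{\beta n}{c_n\eta\varrho},\frac{\beta^2}{c_n^2\eta^2}\Big\}\qquad\text{and}\qquad\frac1\tau=\frac q{\eta^2}$$

are polynomially bounded as well.

Death may be very rare from a uniform starting point, so we start near the boundary, as (4) suggests. Draw a uniform point of $S$ and a uniform direction $d$. Let $[p,p+\ell d]$ be the chord that they determine. Start the walk at $p+\sigma d$, with $\sigma$ uniform on $[0,\min(a,\ell)]$, and run it for a time uniform on $[0,1]$. Put $W=\min\{1,a_0/\ell\}$ if it survives, and $W=0$ if it dies.

Let $g=\int_0^1e^{-\sigma\tilde L}1\,d\sigma$, so that $0\le g\le1$ and $\tilde H(1)=\int\kappa g$. Let $\bar g$ be the average of $g$ over the initial segment of length $\min(a,\ell)$ of a chord. By (2),

$$\frac{\beta V}{c_na_0}\,\mathbb EW=\beta A\ \mathbb E\big[\min\{1,\ell/a_0\}\,\bar g\big],$$

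where the second expectation refers to the random chord of section 2.2. This agrees with (3) except on chords shorter than $a_0$, so it differs from $\tilde H(1)$ by at most $\eta\beta A$. By Theorem 2.4 and Lemma 2.5, it differs from $H(1)$ by at most $6\varepsilon H(1)$.

Since $V\le rA$,

$$\frac{\beta V}{c_na_0}\le\frac{2n^3\Gamma}{c_n\eta}\,H(1).$$

Thus $\mathbb EW$ is needed only to an inverse polynomial additive error. As $0\le W\le1$, polynomially many independent runs suffice.

The number of steps in a run is dominated by a Poisson variable with mean $q+1/\tau$, and can be cut off at a polynomial bound. The uniform point and Step 3 are generated by (R2), and chords are located by bisection. In polynomial time these approximations change $\mathbb EW$ by less than any prescribed inverse polynomial. ∎

## 3 The cooling rate

### 3.1 Algorithms

For $\beta=\infty$ we use the log-concavity of the discretized path integral, which goes back to [Brascamp & Lieb, 1976].

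**Theorem 3.1** *For every convex body given as in section 2.1, $\lambda_\infty$ can be estimated to relative error $\varepsilon$ in randomized polynomial time.*

**Proof**
Let $\varepsilon\le1$, and scale so that $\varrho=1$. Then $r\ge1$, $\lambda:=\lambda_\infty\ge1/(2n^4)$ by (R4), and $\log V$ is polynomially bounded. For $t>0$ and an integer $N$, put $\tau=t/N$ and

$$J=(4\pi\tau)^{-nN/2}\int_{S^{N+1}}\exp\Big(-\sum_{i=1}^N\frac{|x_i-x_{i-1}|^2}{4\tau}\Big)\,dx_0\cdots dx_N .$$

This is the integral, over starting points in $S$, of the probability that Brownian motion with generator $\Delta$ lies in $S$ at the times $\tau,2\tau,\dots,t$. Hence $J\ge Q(t)$.

Let $\phi\ge0$ be the first eigenfunction, with $\|\phi\|=1$. The kernel of $e^{-L}$ is dominated by the free heat kernel, whose $L^2$ norm is less than 1. So $\phi=e^\lambda e^{-L}\phi\le e^\lambda$, and hence $\langle1,\phi\rangle\ge e^{-\lambda}$. This gives

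$$J\ge e^{-\lambda t}\langle1,\phi\rangle^2\ge e^{-\lambda(t+2)}.$$

Given its values at the times $i\tau$, the path differs from its linear interpolation by $nN$ scalar Brownian bridges. The probability that one of them reaches $\varepsilon/\sqrt n$ in absolute value is at most $2nN\exp(-\varepsilon^2N/nt)$. Choose $N$, polynomial in $n$, $t$ and $1/\varepsilon$, so that this is at most $1/2$.

By convexity, the $\varepsilon$-neighborhood of the interpolated path lies in the dilate of $S$ by $1+\varepsilon$ about an incenter. So $J/2$ is at most the heat retained by this dilate, and

$$J\le2^{n+1}V\exp\big(-\lambda t/(1+\varepsilon)^2\big).$$

For a polynomially large $t$ the two bounds give $-t^{-1}\log J=(1+O(\varepsilon))\lambda$. This remains true if $J$ is replaced by an estimate within a factor 2, which (R2) provides. ∎

**Theorem 3.2** *For $n\ge5$, every convex body given as in section 2.1 and every $0<\beta\le\infty$, the cooling rate can be estimated within a factor $n+5$ in randomized polynomial time.*

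**Proof**
By Theorem 3.1, find $\hat\mu\le\mu\le(1+\varepsilon)\hat\mu$ with $\varepsilon=1/(100n)$. Put $b=\min\{\beta/\hat\mu,1/2\}$ and return $\hat\lambda=b(1-b)\hat\mu^2$. By Lemma 2.1, $\hat\lambda\le\lambda_\beta$.

If $b=1/2$, the same lemma gives $\lambda_\beta/\hat\lambda\le(1+\varepsilon)^2\pi^2<10$. Otherwise it gives

$$\frac{\lambda_\beta}{\hat\lambda}\le(1+\varepsilon)^2\,\frac{\min\{nb,\pi^2/4\}}{b(1-b)} .$$

On $(0,1/2]$ the fraction is largest at $b=\pi^2/4n$, where it is at most $n+\pi^2/2$. Finally, $(1+\varepsilon)^2(n+\pi^2/2)<n+5$. ∎

### 3.2 Examples

The cooling rate of a very long body is governed by its best cross-section. For small $\beta$, this is the cross-section with the least ratio of area to volume. Unlike volume, that ratio obeys no Brunn–Minkowski inequality in general (see [Fradelizi et al., 2003]). We will use this freedom to hide a good cross-section.

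Let $n\ge4$ and $\theta=1/(80n^2)$. Let $C\subset[0,1]^{n-1}$ be a convex body containing a ball of radius $1/16$. Write its points as $(x,p)$ with $x\in\mathbb R^k$, let $h$ be one of the coordinates of $p$, and let $C_x$ be the section at $x$. We denote the volume of a set in its own dimension by $|\cdot|$. Stretch $C$ and cover it with a low sloping roof:

$$S=\{(\theta^{-6}x,p,z):\ (x,p)\in C,\ 0\le z\le\theta^5h\},\qquad\beta=\theta^8.\tag{6}$$

**Lemma 3.3** *For the convex body (6) the following hold.*

*(a) If $|C_x\cap\{h\ge\theta\}|\ge\rho\int_{C_x}h$ for all $x$, then $\lambda_\beta\ge2\theta^3(1-2\theta)\rho$.*

*(b) Suppose that $C_v\neq\emptyset$ for some $v\in\{0,1\}^k$, and that $\int_{C_x}h\ge\bar h|C_x|$ whenever $|x-v|_1\le\theta^3$, where $0<\bar h\le1$. Then $\psi=(1-\theta^{-3}|x-v|_1)_+$ satisfies*

$$\lambda_\beta\le\mathcal E(\psi)/\|\psi\|^2\le2\theta^3(1+2\theta)/\bar h .$$

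**Proof**
(a) On an interval of length $\ell$, Lemma 2.1 with coefficient $2\beta$ and $\gamma=2\beta$ gives

$$\frac12\int_0^\ell u_z^2\,dz+\beta\big(u(0)^2+u(\ell)^2\big)\ge\frac{2\beta}\ell(1-\beta\ell)\int_0^\ell u^2\,dz .$$

Apply this on every vertical segment of $S$, where $\ell=\theta^5h$. Keeping only the floor and the roof in the boundary integral, we obtain

$$\mathcal E(u)\ge\int_S\Big(\frac12|\nabla u|^2+\Phi u^2\Big),\qquad\Phi=\frac{2\theta^3(1-\theta)}h\,1_{\{h\ge\theta\}}\le2\theta^2 .$$

Now fix $x$. The section $S_x$ is convex, with diameter at most $\sqrt n$. The mean $\bar\Phi$ of $\Phi$ over $S_x$ is at least $2\theta^3(1-\theta)\rho$. Write $u=\bar u+u_0$, where $\bar u$ is the mean of $u$ over $S_x$. By (R3) and the inequality $u^2\ge(1-\theta)\bar u^2-(1/\theta-1)u_0^2$,

$$\int_{S_x}\Big(\frac12|\nabla u|^2+\Phi u^2\Big)\ge(1-\theta)\bar\Phi\,\bar u^2|S_x|+\Big(\frac{\pi^2}{2n}-2\theta+2\theta^2\Big)\int_{S_x}u_0^2 .$$

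The last coefficient exceeds $2\theta^2\ge\bar\Phi$. So the right-hand side is at least $(1-\theta)\bar\Phi\int_{S_x}u^2$. Integrating over $x$ proves (a).

(b) Let $C'=\{(\theta^{-6}x,p):(x,p)\in C\}$, and let $G$ be either $S$ or $C'$. A homothety with ratio $1-1/n$, centered at a point of $G$ with $x=v$, maps the support of $\psi$ in $G$ into $G\cap\{\psi\ge1/n\}$. Hence $\int_G\psi^2\ge|G\cap\operatorname{supp}\psi|/(4n^2)$. Since $|\nabla\psi|\le\sqrt n\,\theta^3$, this gives

$$\int_G|\nabla\psi|^2\le4n^3\theta^6\int_G\psi^2.\tag{7}$$

The body $C'$ has diameter at most $\sqrt n\,\theta^{-6}$ and contains a ball of radius $1/16$. Apply the divergence theorem to $\psi^2$ times the position vector from the center of this ball. With (7) and Cauchy–Schwarz we get

$$\int_{\partial C'}\psi^2\le16\,(n+4n^2\theta^{-3})\int_{C'}\psi^2\le\theta^{-4}\int_{C'}\psi^2 .$$

The boundary of $S$ consists of the floor, the roof, and walls of height at most $\theta^5$. Therefore

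$$\int_{\partial S}\psi^2\le(2+\theta^5)\int_{C'}\psi^2+\theta^5\int_{\partial C'}\psi^2\le(2+2\theta)\int_{C'}\psi^2 .$$

Also $\|\psi\|^2\ge\theta^5\bar h\int_{C'}\psi^2$. So $\mathcal E(\psi)/\|\psi\|^2\le4n^3\theta^6+2\theta^3(1+\theta)/\bar h$, and the first term is at most $\theta^4$. ∎

We now choose $C$. Let $k\ge2$, $m\ge1$ and $n=2k+m+2$. Let $T$ be a polytope with $[\frac14,\frac34]^k\subset T\subset[0,1]^k$. Let $C$ consist of the points $(x,s,h,y)\in T\times\mathbb R^k\times[0,1]\times\mathbb R^m$ such that, for all $i$ and $j$,

$$0\le s_i\le\min\{x_i,1-x_i\},\qquad0\le y_j\le\min\Big\{1-h,\ \theta h+\frac1\theta\sum_is_i\Big\}.$$

This polytope contains the box $[\frac14,\frac34]^k\times[\frac18,\frac14]^k\times[0,\frac12]^{m+1}$, and hence a ball of radius $1/16$. Denote the resulting body (6) by $S(T)$. It has inner and outer balls that do not depend on $T$, with $R_0/r_0$ polynomial in $n$. Put

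$$\lambda^+=2\theta^3(m+2)(1-2n\theta),\qquad\lambda^-=2\theta^3\,\frac{m+2}{m+1}\,(1+6\theta).$$

Then $\lambda^+/\lambda^-\ge(m+1)(1-4n\theta)>m+\frac12$, and so $\lambda^+-\lambda^-\ge\theta^3$.

**Lemma 3.4** *If $|x-v|_1\ge1/2$ for all $x\in T$ and $v\in\{0,1\}^k$, then $S(T)$ has $\lambda_\beta\ge\lambda^+$. If $T$ contains a point $v\in\{0,1\}^k$, then $\lambda_\beta\le\mathcal E(\psi)/\|\psi\|^2\le\lambda^-$.*

**Proof**
Each section $C_x$ lies in the product of the box of admissible $s$ and the pyramid $\{(h,y):h\ge0,\ 0\le y_j\le1-h\}$. On the pyramid $h$ has density proportional to $(1-h)^m$, and mean $1/(m+2)$.

In the first case $\sum_i\min\{x_i,1-x_i\}\ge1/2$, so the box has a side of length at least $1/2k$. Thus $\sum s_i\ge\theta$ on a fraction at least $1-2k\theta$ of the box, and above such $s$ the whole pyramid belongs to $C_x$. Hence

$$|C_x\cap\{h\ge\theta\}|\ge(1-2k\theta)(1-\theta)^{m+1}(m+2)\int_{C_x}h\ge(1-n\theta)(m+2)\int_{C_x}h .$$

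Now use Lemma 3.3(a).

In the second case let $|x-v|_1\le\theta^3$, and fix $s$. Then $c:=\sum s_i/\theta\le\theta^2$. The conditional density of $h$ is proportional to $\min\{1-h,c+\theta h\}^m$. Extend this function to $[-c/\theta,1]$. Its increasing part starts at $-c/\theta\ge-\theta$ and has length at least $1-\theta$. The mean of that part is therefore at least

$$-\theta+(1-\theta)\frac{m+1}{m+2}\ge(1-3\theta)\frac{m+1}{m+2}=:\bar h .$$

Adding the decreasing part and removing the part where $h<0$ can only raise the mean. Now use Lemma 3.3(b). ∎

### 3.3 Lower bounds

**Theorem 3.5** *Fix $\beta=1$.*

*(a) Let $2\le k\le(n-3)/2$. Every randomized algorithm that estimates the cooling rate of convex bodies in $\mathbb R^n$ within a factor $n-2k-2$ makes at least $2^{k-1}$ membership calls in the worst case.*

*(b) For fixed $0<\delta<1$, it is NP-hard to estimate within a factor $n-n^\delta$ the cooling rate of a polytope given by rational inequalities.*

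*(c) For fixed $c\ge1$, it is NP-hard to estimate $Q(t)$ within a factor $2^{n^c}$, given such a polytope and $t$.*

*All three statements hold for bodies with $R_0/r_0$ bounded by a polynomial in $n$.*

**Proof**
By scaling we may use the value of $\beta$ in (6). An estimate of $\lambda_\beta$ within a factor $m=n-2k-2$ distinguishes the two cases of Lemma 3.4.

(a) On the cube, each constraint $|x-v|_1\ge1/2$ with $v\in\{0,1\}^k$ is linear. Let $T_*$ be the cube with all $2^k$ constraints imposed, and let $T_v$ be obtained by dropping the one for $v$. Then $T_*$ falls under the first case of Lemma 3.4, and every $T_v$ under the second.

The sets $S(T_v)\setminus S(T_*)$ are pairwise disjoint. Run an algorithm that makes at most $N$ calls on $S(T_*)$. For some $v$, it queries $S(T_v)\setminus S(T_*)$ with probability at most $N/2^k$. To succeed with probability $3/4$ on both bodies it needs $N/2^k\ge1/2$.

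(b) Take a 3-SAT formula in $k$ variables, with three distinct variables in each clause. Represent the literals by $x_i$ and $1-x_i$. Let $T$ be the part of the cube where the literals of every clause sum to at least $1/2$. It contains $[\frac14,\frac34]^k$.

If the formula is satisfiable, $T$ contains a vertex of the cube. If it is not, every vertex $v$ violates a clause, and the corresponding constraint forces $|x-v|_1\ge1/2$ on $T$. Take $n=\lceil(2k+3)^{1/\delta}\rceil$, so that $m\ge1$ and $m\ge n-n^\delta$. The inequalities of $S(T)$ can be written down in polynomial time.

(c) Use the same polytopes, for which $|\log V|=O(n\log n)$. In the unsatisfiable case $Q(t)\le Ve^{-\lambda^+t}$. In the satisfiable case $0\le\psi\le1$, so positivity and Jensen's inequality give

$$Q(t)\ge\langle\psi,e^{-tL}\psi\rangle\ge\|\psi\|^2e^{-\lambda^-t}.$$

A homothety with ratio $\theta^3/k$ maps $S$ into the support of $\psi$, so $\|\psi\|^2\ge(\theta^3/k)^nV/(4n^2)=e^{-O(n\log n)}$. For $t=\lceil n^{c+2}\rceil/\theta^3$ and $n$ large, the two cases are separated by a factor greater than $2^{n^c}$. ∎

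By (a), no polynomial algorithm in the oracle model achieves a factor below $n-O(\log n)$. Theorem 3.2 achieves $n+5$.

### 3.4 Examples (continued)

Good cross-sections can be far apart even in three dimensions. In [Andrews et al., 2020] it was shown that the first Robin eigenfunction of a convex body need not be log-concave. It was conjectured there that the gap between the first two eigenvalues is nevertheless at least that of an interval of the same diameter $D$. For fixed $\beta$ and large $D$, the gap of the interval is of order $D^{-2}$. A bar with bevelled ends violates this bound. The example is elementary, and we make no claim of priority for it.

**Theorem 3.6** *For every $n\ge3$ there are $\beta,c>0$ and convex polytopes in $\mathbb R^n$, of arbitrarily large diameter $D$, for which the first two eigenvalues of $L$ differ by at most $e^{-cD}$.*

**Proof**
Let $K_b=\{p\in[-1,1]^{n-1}:|p_1|+|p_2|\le2-b\}$. Its ratio of area to volume is

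$$n-3+\frac{8-4(2-\sqrt2)b}{4-2b^2},$$

which is smaller at $b=1/4$ than at $b=0$. By first order perturbation, $\lambda_\beta/\beta$ tends to this ratio as $\beta\downarrow0$. So we can fix $\beta$ with $\alpha:=\lambda_\beta(K_0)-\lambda_\beta(K_{1/4})>0$. Consider the convex polytope

$$S=\{(\xi,p):|\xi|\le\Lambda,\ p\in K_{b(\xi)}\},\qquad b(\xi)=\max\{0,\ |\xi|/(2\Lambda)-1/4\}.$$

Take as test functions the products of a smooth function of $p$ and a bump function rescaled to $[\Lambda-\sqrt\Lambda,\Lambda]$. They show that $\limsup_{\Lambda\to\infty}\lambda_\beta(S)\le\lambda_\beta(K_{1/4})$. Functions supported in $\{|\xi|\le\Lambda/2\}$ have Rayleigh quotient at least $\lambda_\beta(K_0)$, which exceeds $\lambda_\beta(S)+\alpha/2$ for large $\Lambda$.

Let $\phi$ be the normalized first eigenfunction of $S$. It is even in $\xi$. For Lipschitz $\chi$, the eigenvalue equation gives

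$$\mathcal E(\chi\phi)=\lambda_\beta(S)\|\chi\phi\|^2+\|\phi\nabla\chi\|^2.\tag{8}$$

Put $l=2/\sqrt\alpha$ and $M_j=\int_{|\xi|\le jl}\phi^2$. Let $\chi$ equal 1 for $|\xi|\le jl$ and decrease linearly to 0 at $|\xi|=(j+1)l$. Then (8) gives $M_j\le M_{j+1}/2$ whenever $(j+1)l\le\Lambda/2$. Hence $M_1\le2^{2-\Lambda/(2l)}$.

Finally take $\chi=\max\{-1,\min\{1,\xi/l\}\}$. Then $\chi\phi$ is orthogonal to $\phi$, so by (8) the gap is at most $M_1/(l^2(1-M_1))$. Since $D=2\Lambda+O(1)$, the theorem follows. ∎
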